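\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\title{A Square-Root Law for URLLC Admission Control with Independently Fading Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study admission control for \emph{Ultra Reliable Low Latency Communications} (URLLC) when users are admitted before their fading is known, and each may be left unserved with probability at most $\delta$. Users fade independently. Each has an arbitrary, explicitly listed distribution over vectors of additive resource block rates. We compare an algorithm that may use every block $s$ times with the optimum that uses it once. For every $s$ above an absolute constant, we give a randomized algorithm, polynomial for fixed $s$, that keeps each outage probability at most $1.01\delta$ and collects in expectation a fraction $\min\{1,\Omega(s)\,\delta^{O(1/s^2)}\}$ of the optimal utility. The bound does not depend on the number of users, of blocks, or of blocks per packet. Conversely, a fraction $2s^2\delta^{\Omega(1/s^2)}$ is NP-hard to attain, even with binary SNRs and one block per packet. Hence, unless $\mathrm{NP}=\mathrm{RP}$, matching the optimal utility in polynomial time with outage $1.01\delta$ takes $s=\Theta(\sqrt{\log(1/\delta)/\log\log(1/\delta)})$. Correlated users need at least the square of this order. The results are asymptotic, and the constants are large.
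\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

A URLLC contract promises that a packet arrives within its frame except with a very small probability $\delta$, such as $10^{-5}$. Destounis and Paschos \cite{DP} asked which URLLC guarantees can be computed efficiently. They considered one frame whose Signal-to-Noise Ratios (SNRs) are known, and showed that choosing the most valuable users that fit into its \emph{Resource Blocks} (RBs) is NP-hard. For binary SNRs, equal utilities and at most $d$ RBs per packet, they proved that a greedy rule is a $1/(d+1)$ approximation. For continuous SNRs they proposed a heuristic.

In that formulation the reliability target only decides which sets of RBs can carry a packet, and the admitted users may change with every frame. Yet a vehicle that is rejected in one frame out of a hundred does not have a reliable link. An operator has to commit to a set of users knowing only their channel statistics, and then serve each of them in almost every frame. We call this \emph{session admission control}. With deterministic channels it is the problem of \cite{DP}. With fading it raises a new question: \emph{how does the complexity of admission control grow with the reliability that is promised?}

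Already in one frame, the best polynomial-time ratio tends to zero as $d$ grows \cite{DP}. We therefore give the algorithm $s$ slots with the same channel, where the optimum has one, and determine what these slots buy. Our contributions are the following.
\begin{itemize}
\item For independent users with explicitly listed channel distributions, and $s$ above an absolute constant, we obtain in expectation a fraction $\min\{1,\Omega(s)\delta^{O(1/s^2)}\}$ of the optimal utility, with outage at most $1.01\delta$ (Theorem~\ref{th:main}). On inputs of size $n$, admission takes time $n^{O(s^2)}$, and each frame is scheduled in polynomial time. The result covers the binary model for every $d$. It also covers the finite-blocklength continuous model, under a condition that the 5G parameters of \cite{DP} satisfy.
\item A fraction $2s^2\delta^{\Omega(1/s^2)}$ is NP-hard to attain (Theorem~\ref{th:hard}). This holds for $d=1$, where a single frame is only a matching problem.
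\item Unless $\mathrm{NP}=\mathrm{RP}$, the number of slots needed in this setting to match the optimum in polynomial time is therefore
\[
\Theta\Big(\sqrt{\log(1/\delta)/\log\log(1/\delta)}\Big).
\]
\item Under the same assumption, correlated users need at least the square of this order, and no fixed $s$ suffices if $1.01\delta$ is replaced by $\delta$ (Proposition~\ref{pr:nec}).
\end{itemize}

The exponent $1/s^2$ has a simple origin. Suppose that each user finds one usable RB per frame, at random among $D$ candidates. If $s+1$ users share a candidate, they collide with probability about $D^{-s}$, which matters as long as $D\le\delta^{-1/s}$. Avoiding such sharing is a packing problem whose approximation loses a factor of about $D^{1/s}$. Most of our work goes into showing that no channel is essentially worse than this example, although an optimal scheduler may react to a collision by rearranging the whole band.

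\subsection{Related Work}

The single-frame problem contains set packing. See \cite{LST} for its hardness and \cite{DGR} for a version with relaxed demands. Hou, Borkar and Kumar \cite{HBK} give an exact admission test for deadline traffic on one unreliable shared channel. Bai et al.\ \cite{Bai} use random bipartite graphs to find the outage exponents of a given set of multicarrier users, and Semiari et al.\ \cite{Semiari} approach URLLC admission by learning. We know of no earlier approximation bounds for selecting users under general multicarrier fading laws.

The closest algorithmic work is that of Kleinberg, Rabani and Tardos \cite{KRT} on bursty connections, and of Gupta et al.\ \cite{GKNS} on stochastic load balancing. Both use effective bandwidths for assignments that are fixed before the randomness is seen. Our benchmark assigns RBs after seeing all channels, so we impose a constraint of effective bandwidth type on every price vector rather than on every RB.

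We use several known ideas: partition systems \cite{Feige}, rounding inside the ellipsoid method \cite{Carr}, sampling followed by alteration \cite{BKNS}, repairing small components after a random first phase \cite{Beck}, and describing an obstruction by a few of its members \cite{KW}. The rule that a contested item goes to whoever values it more, so that the loss is the smaller value, is taken from Li \cite{Li}.

\section{System Model}\label{sec:model}

There are $K$ users and $R$ RBs. User $k$ has an integer utility $w_k\ge0$ and a finite list $\Omega_k$ of channel states. In a frame it is in state $\omega\in\Omega_k$ with probability $\pi(\omega)$, independently of the other users. A state specifies rational \emph{rates} $a_\omega(r)\in[0,1]$, the fraction of the packet that RB $r$ can carry. The rates of one user may be correlated across RBs in any way. The \emph{value} of a set $B$ of RBs is $a_\omega(B)=\sum_{r\in B}a_\omega(r)$.

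A \emph{schedule with $s$ slots} consists of integers $x^k_r\ge0$ with $\sum_kx^k_r\le s$ for every $r$. It \emph{serves} user $k$ in state $\omega$ if $a_\omega\cdot x^k\ge1$. A \emph{scheduler} sees all states and picks a schedule, possibly at random. The \emph{outage} of a user is the probability that it is not served.

\subsection{Binary and Continuous SNR Models}

In the binary model of \cite{DP}, user $k$ needs $d_k$ active RBs. Its rates are $1/d_k$ on active RBs and $0$ elsewhere.

In the continuous model of \cite{DP}, an RB has $n_c$ channel uses and SNR $\gamma_r$. Let $b_r=n_c\log_2(1+\gamma_r)+\frac12\log_2n_c$ and $V(\gamma)=1-(1+\gamma)^{-2}$. A packet of $L$ bits has decoding error at most $\epsilon$ if
\begin{equation}\label{eq:fbl}
b\cdot x-Q^{-1}(\epsilon)\sqrt{\textstyle n_c\sum_rV(\gamma_r)x_r}\ \ge\ L .
\end{equation}
Assume $0\le Q^{-1}(\epsilon)\le\sqrt L$, as is the case for $L=256$ and $\epsilon=10^{-5}$. Put $a(r)=\min\{1,b_r/L\}$. Then \eqref{eq:fbl} implies $a\cdot x\ge1$. Conversely, $n_cV(\gamma_r)\le2b_r$, so $a\cdot x\ge4$ makes the left side at least $(4-\sqrt8)L>L$. This leaves room to round the rates up to rationals.

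Our scheduler will give each served user $a\cdot x\ge4$. Its guarantees therefore also hold when service is defined by \eqref{eq:fbl}. The decoding error $\epsilon$ is then additional to the outage, both for us and for the optimum.

\subsection{Session Admission Control}

\begin{definition}[Admissibility]
A set $S$ of users is \emph{$(s,\delta)$-admissible} if some scheduler with $s$ slots gives every member of $S$ outage at most $\delta$.
\end{definition}

Let $\OPT$ be the largest utility $w(S)=\sum_{k\in S}w_k$ of a $(1,\delta)$-admissible set. The input size $n$ counts the state lists, $\delta$ in binary and $s$ in unary. We ask:

\begin{center}
\emph{What fraction of $\OPT$ can be collected in\\ polynomial time with $s$ slots?}
\end{center}

\section{Complexity of Session Admission Control}

A Label Cover instance is a biregular bipartite graph with a map $\phi_{ij}$ from left labels to right labels on each edge $ij$. A labeling satisfies $ij$ if $\phi_{ij}$ sends the label of $i$ to that of $j$. Parallel repetition \cite{Raz} of the regular game in \cite{Feige} gives a constant $C_0$ with the following property. For each fixed $\gamma\in(0,1/2]$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can. This holds even if all degrees and alphabet sizes are at most $\gamma^{-C_0}$.

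\begin{theorem}\label{th:hard}
There is a constant $c_0>0$ such that the following holds for all fixed $s\ge1$ and $\delta>0$ with $\alpha:=2s^2\delta^{c_0/s^2}\le1$. Given an integer $m$ and independent binary-SNR users with $d_k=w_k=1$, it is NP-hard to distinguish two cases:
\begin{enumerate}
\item some set of $m$ users is $(1,0)$-admissible;
\item every $(s,\sqrt\delta)$-admissible set has at most $\alpha m/2$ users.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take a Label Cover instance with $\gamma=\delta^{c_0/s^2}$ and $m$ left vertices. Choose a prime $h$ between $\gamma^{-C_0}$ and $\gamma^{-C_0-1}$. Regard the right labels as elements of $\mathbb F_h$. At each right vertex $j$, give the edges distinct numbers $c_{ij}\in\mathbb F_h$.

There is an RB for each left vertex $i$. There is also an RB for each pair $(j,P)$, where $j$ is a right vertex and $P$ is a polynomial of degree at most $s$ over $\mathbb F_h$. For each left vertex $i$ and label $\sigma$ there is a user with the candidate set
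\[
D_{i,\sigma}=\{i\}\cup\{(j,P): ij\text{ an edge},\ P(\phi_{ij}(\sigma))=c_{ij}\}.
\]
Its only active RB is a uniformly random element of this set, which has size at most $h^{s+2}$.

If a labeling satisfies all edges, its $m$ users have disjoint candidate sets. They are always served with one slot.

Suppose instead that at most a fraction $\gamma$ of the edges can be satisfied, and let $S$ be $(s,\sqrt\delta)$-admissible. If $s+1$ members of $S$ shared a candidate, one of them would have outage at least
\[
\frac{h^{-(s+2)(s+1)}}{s+1}\ \ge\ \gamma^{(6C_0+7)s^2}\ >\ \sqrt\delta ,
\]
provided $c_0<1/(12C_0+14)$. So $S$ has at most $s$ users at each left vertex. Moreover, the users of $S$ project to at most $s$ distinct labels at each right vertex $j$. Otherwise, interpolation through $s+1$ points would give a shared candidate $(j,P)$.

At least $|S|/s$ left vertices have a user in $S$. Give each the label of one such user, and give each right vertex a random one of its projected labels. In expectation this satisfies at least a fraction $|S|/(s^2m)$ of the edges. Hence $|S|\le s^2\gamma m=\alpha m/2$.
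\end{IEEEproof}

\begin{proposition}\label{pr:nec}
(i) If the users have an explicitly listed joint distribution and need not be independent, Theorem~\ref{th:hard} holds with $\alpha=2s^2\delta^{c_0/s}$.

(ii) For independent users and any fixed $s\ge1$ and $\alpha,\delta\in(0,1)$, it is NP-hard to find an $(s,\delta)$-admissible set of utility at least $\alpha\,\OPT$.
\end{proposition}
\begin{IEEEproof}
(i) Use $\gamma=\delta^{c_0/s}$. Each RB lies in at most $h^2$ candidate sets. We can thus color the RBs greedily with $h^{s+4}$ colors so that no candidate set repeats a color. In each frame draw one color uniformly. A user's active RB is its candidate of that color, or a fixed candidate if there is none. A candidate shared by $s+1$ users now causes outage at least $h^{-s-4}/(s+1)>\sqrt\delta$. The rest of the proof is unchanged.

(ii) Use $\gamma=\alpha/(2s^2)$, and give each user an extra state of probability $\delta$ with no active RB. A satisfying labeling gives $\OPT\ge m$. A candidate shared by $s+1$ users pushes some outage above $\delta$, so the bound on $|S|$ still holds.
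\end{IEEEproof}

\section{A Relaxation for Rare Events}

The rest of the paper proves the matching positive result.

\begin{theorem}\label{th:main}
There are absolute constants $s_0,c_1,C_1>0$ and a randomized algorithm with the following guarantee. Given independent users as in Section~\ref{sec:model}, $s\ge s_0$ and $\delta\in(0,1)$, it runs in time $n^{O(s^2)}$. It returns a set $S$ and a polynomial-time scheduler with $s$ slots under which every member of $S$ has outage at most $1.01\delta$. The utility satisfies
\[
\E\,w(S)\ \ge\ \min\{1,\ c_1s\,\delta^{C_1/s^2}\}\cdot\OPT .
\]
\end{theorem}

Let $\kappa$ be a power of four. It will be proportional to $s$, and we assume throughout that it exceeds a large absolute constant. Let $A$ be the least power of two with $A\ge\max\{\kappa/2,\delta^{-128/\kappa^2}\}$. Define
\begin{gather*}
\nu=\kappa/A\le2,\qquad N=A^{\kappa/128},\qquad v=1/64,\\
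\Gamma=2^{18},\qquad\Lambda=\{1,\tfrac12,\tfrac14,\dots,\tfrac1\kappa\}.
\end{gather*}
Then $N^{-\kappa}\le\delta$, and $N$ exceeds any fixed power of $\kappa$. We call the elements of $\Lambda$ \emph{levels}. For integers $m\ge1$ let $u_m=2^{-\lfloor(\log_2N)/(6m)\rfloor}$. This is nondecreasing in $m$, and
\[
N^{-1/(6m)}\le u_m\le2N^{-1/(6m)} .
\]

\subsection{The Constraints}

The variable $z_k\in[0,1]$ stands for admitting user $k$. For $\omega\in\Omega_k$, the variables $x_\omega(r)\ge0$ and $\eta_\omega\ge0$ stand for the conditional probabilities of receiving $r$ and of outage. We require
\begin{gather}
x_\omega(r)\le z_k-\eta_\omega\le a_\omega\cdot x_\omega\le2(z_k-\eta_\omega),\label{eq:r1}\\
\sum_{\omega\in\Omega_k}\!\pi(\omega)\eta_\omega\le\delta z_k,\qquad\sum_k\sum_{\omega\in\Omega_k}\!\pi(\omega)x_\omega(r)\le1.\label{eq:r2}
\end{gather}
These constraints see only average loads. To capture rare collisions, define a \emph{test} to be a pair $(p,m)$ with a price vector $p\in\mathbb R_{\ge0}^R$ and a positive integer $m\ge\|p\|:=\sum_rp_r$. RB $r$ is \emph{cheap} in state $\omega$ if $p_r<a_\omega(r)$. The quantity
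\[
F_\omega(p)=N\eta_\omega+\sum_{r\text{ cheap}}a_\omega(r)\min\{z_k,Nx_\omega(r)\}
\]
measures how well the user can avoid expensive RBs. For every test we require
\begin{equation}\label{eq:r3}
\sum_k\ \max_\sigma\sum_{\omega\in\Omega_k}\sigma_\omega\big(z_k-4F_\omega(p)\big)\ \le\ 9m,
\end{equation}
where the maximum is over $0\le\sigma_\omega\le\pi(\omega)/u_m$ with $\sum_{\omega\in\Omega_k}\sigma_\omega\le1$. The left side is convex and piecewise linear in $(z,x,\eta)$.

\begin{lemma}\label{lem:valid}
The system \eqref{eq:r1}--\eqref{eq:r3} has a solution with $\sum_kw_kz_k=\OPT$.
\end{lemma}
\begin{IEEEproof}
Take an optimal set and its scheduler. We may assume that served users receive minimal sets of value at least $1$ and that the others receive nothing. Giving the variables their intended meaning satisfies \eqref{eq:r1} and \eqref{eq:r2}.

Fix a test. Call an admitted user \emph{stuck} if its state has $F_\omega(p)<1/4$, and let $\beta_k$ be the probability of this. These events are independent across users. The left side of \eqref{eq:r3} is at most $\Sigma=\sum_k\min\{1,\beta_k/u_m\}$.

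In a stuck state, the cheap RBs with $x_\omega(r)\ge1/N$ have total value below $1/4$. Consider the event that the user is unserved or receives value at least $1/4$ from the other cheap RBs. By Markov's inequality its conditional probability is at most $4F_\omega(p)/N<1/N$. Outside this event the user holds RBs of total price at least $1/2$, and at most $2m$ users can do so. Hence the number $Z$ of stuck users satisfies $\E(Z-2m)_+\le\E Z/N$. It follows that
\[
\E Z\le4m,\qquad\Pr(Z>2m)\le4m/N .
\]

If $u_m=1$, then $\Sigma\le4m$. Otherwise $u_m\le1/2$ and $6m\le\log_2N$. Suppose that $\Sigma>9m\ge3(2m+1)$. We can then form $2m+1$ disjoint sets of users, each contributing at least $2$ to $\Sigma$. Each set contains a stuck user with probability at least $1-\eu^{-2u_m}\ge u_m$. So $\Pr(Z>2m)\ge u_m^{3m}\ge N^{-1/2}>4m/N$, a contradiction.
\end{IEEEproof}

\subsection{Requests}

We need two standard rounding facts, cf.~\cite{ST}.

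\begin{lemma}\label{lem:round}
(i) For rates $a$ and $y\in[0,1]^R$, there is a random set with at most $R+1$ outcomes that contains each $r$ with probability $y_r$ and whose value is always within $1$ of $a\cdot y$.

(ii) A fractional schedule with $s$ slots can be made integral in polynomial time, with each user losing value at most $1$.
\end{lemma}
\begin{IEEEproof}
Sort each user's RBs by decreasing rate. By summation by parts, it suffices to preserve all prefix sums to within $1$. For (i), lay out consecutive intervals of lengths $y_r$ and take those that meet a random translate of $\mathbb Z$. For (ii), the prefixes and the RB totals form two laminar families, so an integral flow rounds all these sums simultaneously.
\end{IEEEproof}

Fix a solution of \eqref{eq:r1}--\eqref{eq:r2}, and ignore users with $z_k=0$. In state $\omega$, user $k$ stays silent with probability $\eta_\omega/z_k$. Otherwise it puts $y=x_\omega/(z_k-\eta_\omega)$ and, using private randomness, issues a \emph{request} $e=(\omega,B_e,T_e)$ with rates $a_e=a_\omega$.

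\emph{The primary set $B_e$.} Take $\{r:y_r\ge1/4\}$ if its value is at least $1/2$. If not, apply Lemma~\ref{lem:round}(i) to $4y$ on the other RBs, which gives value at least $1$. Trim the result to a minimal set of value at least $1/2$. Then $1/2\le a_e(B_e)\le1$ and $\Pr(r\in B_e)\le4y_r$.

\emph{The footprint $T_e$.} If $\eta_\omega/z_k>N^{-2}$, the request is \emph{expendable} and $T_e=B_e$. Otherwise $T_e$ is the union of $B_e$, the set $\{r:y_r\ge N^{-2}\}$, and a sample from $N^2y$ on the RBs with $y_r<N^{-2}$, again by Lemma~\ref{lem:round}(i). In both cases $a_e(T_e)\le3N^2$ and $\Pr(r\in T_e)\le2N^2y_r$.

There are polynomially many possible requests. By \eqref{eq:r2}, a user is silent with probability at most $\delta$, and it issues an expendable request with probability at most $N^2\delta$.

The \emph{free value} $\fr_e(p)$ is the value of $\{r\in T_e:p_r<a_e(r)\}$. For expendable requests we set $\fr_e(p)=\infty$. Let $q_k(p)$ be the probability that user $k$ issues a request with $\fr_e(p)\le5v$.

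A \emph{seed} is a request together with a level. The \emph{envelope} of seeds $(e_i,\lambda_i)$ is the price vector
\[
p_r=\max\{2\lambda_ia_{e_i}(r):r\in T_{e_i}\},\qquad\max\emptyset=0 .
\]
A test is \emph{listed} if it has the form $(p/\lambda,m)$, where $p$ is the envelope of at most $128\kappa$ seeds, $\lambda\in\Lambda$ and $m\le36\kappa$.

\begin{lemma}\label{lem:solve}
In time $n^{O(\kappa)}$ we can find a solution of \eqref{eq:r1}--\eqref{eq:r2} with $\sum_kw_kz_k\ge\OPT$ such that every listed test $(p,m)$ satisfies
\begin{equation}\label{eq:key}
\sum_kz_k\min\{1,q_k(p)/u_m\}\le18m .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For an integer target utility, run the ellipsoid method \cite{GLS}. At each point check \eqref{eq:r1}, \eqref{eq:r2} and the target. Then build the requests of that point and check \eqref{eq:r3} for its $n^{O(\kappa)}$ listed tests. Return a violated linear piece if there is one, and stop otherwise. All such pieces come from a fixed finite family of polynomial bit size. By Lemma~\ref{lem:valid}, the method stops at a point whenever the target is at most $\OPT$. Binary search thus gives a point of utility at least $\OPT$.

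Let $(p,m)$ be listed, and let $e$ be a request from state $\omega$ with $\fr_e(p)\le5v$. Then $a_e(T_e)\le\|p\|+5v\le36\kappa+1$. By Lemma~\ref{lem:round}(i), the RBs with $y_r<N^{-2}$ contribute at most $(36\kappa+2)/N^2$ to $a_e\cdot y$. All other RBs lie in $T_e$, and $x_\omega/z_k\le y$. So
\[
F_\omega(p)/z_k\le1/N+5v+(36\kappa+2)/N\le1/8 .
\]
Such states have total probability at least $q_k(p)$. In \eqref{eq:r3} we may therefore place on them weights $\sigma$ of total $\min\{1,q_k(p)/u_m\}$. This gives \eqref{eq:key}.
\end{IEEEproof}

We fix this solution from now on. The next lemma lets us replace an arbitrary price vector by an envelope.

\begin{lemma}\label{lem:seed}
Let $p$ be a price vector and $b>0$. Consider seeds $(e_i,\lambda_i)$, $i=1,\dots,g$, and let $p^i$ be the envelope of the first $i$. Suppose that $\fr_{e_i}(p/\lambda_i)\le b$ and $\fr_{e_i}(p^{i-1}/\lambda_i)>2b$ for all $i$. Then $b\sum_i\lambda_i\le2\|p\|$ and $\|p^g\|\le6\|p\|$.
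\end{lemma}
\begin{IEEEproof}
The RBs $r\in T_{e_i}$ with $p^{i-1}_r<\lambda_ia_{e_i}(r)\le p_r$ have value more than $b$. On each of them, seed $i$ raises the minimum of the envelope and $2p$ by at least $\lambda_ia_{e_i}(r)$. This minimum has norm at most $2\|p\|$, which gives the first bound. Wherever $p^g_r>2p_r$, the seed attaining the maximum has $p_r<\lambda_ia_{e_i}(r)$. These RBs contribute at most $2b\sum_i\lambda_i\le4\|p\|$ to $\|p^g\|$.
\end{IEEEproof}

\section{URLLC Scheduling with Small Outage}

Let $X$ contain each user $k$ independently with some probability $\zeta_k\le\nu z_k$. The admitted users will be a subset of $X$. For a request $e$ of user $k$, put $\mu(e)=\zeta_k\Pr(k\text{ issues }e)$. For a set $G$ of requests of distinct users, put $\mu(G)=\prod_{e\in G}\mu(e)$.

For requests of different users, define the \emph{overlap}
\[
o(e,f)=\sum_{r\in B_e\cap B_f}\min\{a_e(r),a_f(r)\}\le1 .
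\]
Let $\bar o(e,f)\ge o(e,f)$ be the same sum over $T_e\cap T_f$. By \eqref{eq:r2}, the requests whose primary set contains a given RB have $\sum\mu(f)\le4\nu$. For footprints the bound is $2\nu N^2$. Hence every $e$ satisfies
\begin{equation}\label{eq:deg}
\sum_f\mu(f)\,o(e,f)\le4\nu,\qquad\sum_f\mu(f)\,\bar o(e,f)\le N^5 .
\end{equation}
We call $e$ and $f$ \emph{linked} if $\bar o(e,f)\ge1/N$. The requests linked to $e$ have $\sum\mu(f)\le N^6$.

We will use the following \emph{tree bound}. Consider a vertex-weighted graph in which the neighbors of each vertex have total weight at most $\Delta$. Sum, over all connected sets of $j$ vertices containing a given vertex, the product of the other $j-1$ weights. By Cayley's formula, the result is at most $j^{j-2}\Delta^{j-1}/(j-1)!\le(\eu\Delta)^{j-1}$.

\subsection{The Scheduler}

A \emph{group} is a set of requests of distinct users that consists of a center $e$ and $M$ requests $f$ with $o(e,f)\ge(\kappa/M)^2$, where $\kappa\le M\le\kappa^{3/2}$. Each such $f$ is linked to $e$. Two groups are \emph{adjacent} if a member of one is linked to a member of the other. In each frame the scheduler does the following.
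\begin{enumerate}
\item Remove groups from the issued requests, one at a time, until none is left. A \emph{cluster} is the union of a connected component of the removed groups.
\item Give one unit of each RB $r$ to each of the $12\kappa$ remaining requests with $r\in B_e$ that have the highest rates on $r$ (or to all of them, if there are fewer).
\item For each cluster, solve a linear program that gives every non-expendable member $e$ a fractional allocation $0\le x\le\mathbf 1_{T_e}$ of value $v$, with total load at most $5\Gamma\kappa$ on every RB. If it is infeasible, the cluster receives nothing.
\item For each RB $r$, find the removed request with $r\in T_e$ that has the highest rate on $r$. Cancel the allocations of $r$ in all clusters other than its own.
\item Multiply all allocations by $640$ and apply Lemma~\ref{lem:round}(ii).
\end{enumerate}
This takes polynomial time and $s_1=640(12+5\Gamma)\kappa$ slots. A request that has value at least $v/2$ after step 4 ends with value at least $4$.

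\subsection{The Causes of Failure}

A cluster can be infeasible because of a rare coincidence, or because too many admitted users often need the same RBs. We separate these two causes.

Let $p$ be the envelope of at most $128\kappa$ seeds, with $\|p\|\le6$. User $k$ is \emph{heavy} for $(p,\lambda)$ if it issues a request with $\fr_e(p/\lambda)\le2v$ with probability at least $u_{36/\lambda}$. For a request $f$, let $\ell_p(f)$ be the largest level $\lambda$ such that $\fr_f(p/\lambda)\le2v$ and the user of $f$ is not heavy for $(p,\lambda)$. If there is no such level, $\ell_p(f)=0$.

\begin{definition}[Overload]
A set $U$ of at most $\kappa^2$ users is an \emph{overload} if there are such an envelope $p$ and levels $\lambda_k$ with $\sum_{k\in U}\lambda_k\ge\Gamma\kappa$ for which every $k\in U$ is heavy for $(p,\lambda_k)$.
\end{definition}

Suppose that all users of $X$ draw their requests. An issued request $e$ is \emph{unlucky} if one of the following holds among the issued requests.
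\begin{itemize}
\item[(E0)] $e$ is expendable and belongs to a group.
\item[(E1)] The overlaps $o(e,f)$ that are below $1/\kappa$ sum to at least $\kappa$.
\item[(E2)] $e$ belongs to a connected family of disjoint groups with at least $\kappa^2$ members in total.
\item[(E3)] There are disjoint groups, containing neither $e$ nor a request linked to $e$, whose members have $\sum_f\bar o(e,f)\ge v/2$.
\item[(E4)] There is a set $H\ni e$ of at most $132\kappa$ requests, connected by links, with the following property. Some envelope $p$ of at most $128\kappa$ distinct members of $H$ has $\|p\|\le6$ and $\sum_{f\notin H}\ell_p(f)\ge\Gamma\kappa$.
\end{itemize}

\begin{lemma}\label{lem:serve}
Run the scheduler for a subset of $X$ that contains no overload. Then every request of these users that is not unlucky receives value at least $4$.
\end{lemma}
\begin{IEEEproof}
Deleting users cannot create any of (E0)--(E4).

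Suppose first that $e$ remains after step 1. For $\kappa\le M\le\kappa^{3/2}$, its $M$th largest overlap with a remaining request is below $(\kappa/M)^2$. So its overlaps of size at least $1/\kappa$ sum to at most $2\kappa$. Since (E1) fails, all its overlaps sum to at most $3\kappa$. Each RB $r\in B_e$ that is denied to $e$ contributes at least $12\kappa a_e(r)$ to this sum. Hence $e$ loses value at most $1/4$ and keeps at least $1/4$.

Now suppose that $e$ is removed. By (E0) and (E2), it is not expendable, and its cluster has fewer than $\kappa^2$ members and fewer than $\kappa$ groups. In step 4 it loses at most the sum of $\bar o(e,f)$ over the members $f$ of other clusters. This is below $v/2$ by (E3). It remains to show that the program in step 3 is feasible.

Suppose it is not. By duality there is a price vector $p^*$ with $\|p^*\|=1$ such that the non-expendable members have $\sum_fc_f>5\Gamma\kappa$, where
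\[
c_f=\min\{p^*\cdot x:\ 0\le x\le\mathbf 1_{T_f},\ a_f\cdot x=v\}\le1 .
\]
Discard the members with $c_f<1/\kappa$. For the others, let $\lambda_f$ be the largest level not above $c_f$. Then $\sum_f\lambda_f\ge(5\Gamma-1)\kappa/2$. Also $\fr_f(p^*/\lambda_f)\le v$, since otherwise $c_f<\lambda_fv$.

Go through these members in turn. Add $(f,\lambda_f)$ as a seed whenever the current envelope $p$ has $\fr_f(p/\lambda_f)>2v$. By Lemma~\ref{lem:seed}, the seed levels sum to at most $128$, so there are at most $128\kappa$ seeds. The final envelope has $\|p\|\le6$, and $\fr_f(p/\lambda_f)\le2v$ for all these members.

Let $H$ consist of $e$, the seeds, the centers of the cluster's groups, and a linked pair for each edge of a spanning tree on these groups. Then $H$ is connected and $|H|\le132\kappa$. So the levels of the members outside $H$ sum to at least $2\Gamma\kappa$. Since (E4) fails, the members $f$ whose users are not heavy for $(p,\lambda_f)$ account for less than $\Gamma\kappa$ of this. The other users form an overload, a contradiction.
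\end{IEEEproof}

\begin{lemma}\label{lem:risk}
For each user $k$ there is a function $\rho_k(X)$, which can be evaluated in time $n^{O(\kappa^2)}$, with two properties. For every fixed $X\ni k$, it bounds the probability that $k$ issues an unlucky request. Moreover, $\E[\rho_k(X)\mid k\in X]\le\delta/1000$.
\end{lemma}
\begin{IEEEproof}
Condition on $k\in X$ and on its request $e$. We bound each event by Markov's inequality, averaging over both $X$ and the other requests.

\emph{Event (E1).} Let $t=\kappa\ln A$. For $0\le o\le1/\kappa$, convexity gives $\eu^{to}\le1+\kappa Ao$. By \eqref{eq:deg} and independence, the sum $Z$ in (E1) satisfies
\[
\eu^{-t\kappa}\,\E\,\eu^{tZ}\le A^{-\kappa^2}\eu^{4\kappa^2}\le N^{-10\kappa}.
\]

\emph{Events (E0) and (E2).} The requests $f$ with $o(e,f)\ge(\kappa/M)^2$ have $\sum\mu(f)\le d:=4\nu M^2/\kappa^2$, and $d/M\le6/\sqrt A$. We count separately the groups in which $e$ is the center and those in which it is not. For the groups $G\ni e$ of size $j=M+1$ this gives
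\begin{equation}\label{eq:group}
\sum_G\mu(G\setminus e)\le(M+1)\frac{d^M}{M!}\le A^{-j/3}.
\end{equation}
Give a connected family of disjoint groups with union $G\ni e$ the weight $A^{|G|/8}\mu(G\setminus e)$. We claim that for every $e$ the total weight is at most $N^{-16}$.

We use induction on the depth of a spanning tree rooted at the group of $e$. Each subtree of the root is entered through a request linked to one of the root's $j$ members. By induction, the choices for one subtree, including that request, have weight at most $jN^6N^{-16}\le j$. The choices for an unordered collection of subtrees then have weight at most $\eu^j$. By \eqref{eq:group}, the total is at most
\[
\sum_{j>\kappa}A^{-j/3+j/8}\eu^j\le A^{-\kappa/8}=N^{-16},
\]
which proves the claim. In particular, the expected number of groups containing $e$ is at most $N^{-16}$.

If (E2) holds, there is such a family with $\kappa^2\le|G|\le2\kappa^2$. The expected number of these is at most $A^{-\kappa^2/8}\le N^{-10\kappa}$.

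\emph{Event (E3).} Write $\bar o(e,G)=\sum_{f\in G}\bar o(e,f)$. Each group in (E3) has $\bar o(e,G)\le\kappa^2/N\le v/(4\kappa)$. So (E3) implies that the sum of $\prod_i\bar o(e,G_i)$, over ordered $\kappa$-tuples of disjoint issued groups avoiding $e$, is at least $(v/4)^\kappa$. By \eqref{eq:deg} and the claim, this sum has mean at most
\[
\Big(\sum_G\mu(G)\,\bar o(e,G)\Big)^\kappa\le(N^5N^{-16})^\kappa .
\]
Thus (E3) has probability at most $N^{-10\kappa}$.

\emph{Event (E4).} Fix $H$ and $p$. Let $t=(\ln N)/216$, and for a level $\lambda$ let $m=36/\lambda$. By \eqref{eq:key} for the test $(p/\lambda,m)$, the requests with $\ell_p(f)=\lambda$ have $\sum\mu(f)\le18\nu mu_m$. Also $\eu^{t\lambda}-1\le t\lambda N^{1/(6m)}$. Therefore
\[
\sum_f\mu(f)\big(\eu^{t\ell_p(f)}-1\big)\le2592\,t|\Lambda|\le t\kappa .
\]
The users outside $H$ are independent of those in $H$. By the exponential Markov inequality, their sum reaches $\Gamma\kappa$ with probability at most $\eu^{-t(\Gamma-1)\kappa}\le N^{-1200\kappa}$.

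By the tree bound, $\sum_H\mu(H\setminus e)\le N^{7\cdot132\kappa}$. Each $H$ has at most $(|\Lambda|+1)^{132\kappa}\le N^{132\kappa}$ envelopes. So (E4) has probability at most $N^{-10\kappa}$.

Averaging over $e$, the five bounds total at most
\[
N^2\delta\cdot N^{-16}+4N^{-10\kappa}\le\delta/1000 .
\]
Let $\rho_k(X)$ be the sum of the same five Markov bounds, with the means now conditioned on $X$. It is an explicit sum of $n^{O(\kappa^2)}$ products with at most one factor per user, and it has both required properties.
\end{IEEEproof}

\section{Approximate Admission Control}

It remains to remove the overloads from $X$. A union bound over envelopes would depend on the number of channel states. We avoid this by rebuilding each overload from a small random sample of the requests of its own users.

\begin{lemma}\label{lem:alter}
There are numbers $\xi_k(X)\ge0$ such that $\sum_{k\in U}\xi_k(X)\ge1$ for every overload $U\subseteq X$, and $\E[\xi_k(X)\mid k\in X]\le2N^{-2}$. If every $\zeta_k$ is $0$ or $1$, then $X$ contains no overload.
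\end{lemma}
\begin{IEEEproof}
Give each user a \emph{sketch}: $N^3$ independent draws of its request, independent of $X$. Two users are \emph{neighbors} if their requests have $\E\,\bar o(e,f)\ge N^{-12}$, where silence counts as zero. By \eqref{eq:deg}, the neighbors $l$ of a user have $\sum\zeta_l\le N^{17}$.

A \emph{certificate} consists of a set $W\subseteq X$ with $|W|\le\kappa^2$, a level $\theta$, and $g\ge1$ seeds. The seeds come from the sketches of users in $W$, called their owners, and have levels at least $\theta$. Writing $p'$ for their envelope, we require:
\begin{itemize}
\item[(C1)] $\|p'\|\le36$ and $|W|\ge4\kappa g+\kappa\|p'\|/(\theta|\Lambda|)$;
\item[(C2)] each $l\in W$ has a level $\lambda\ge\theta$ such that $q_l(p'/\lambda)\ge u_{\lceil\|p'\|/\lambda\rceil}/4$;
\item[(C3)] $W$ is connected by neighbor pairs that each include an owner.
\end{itemize}

\emph{Step 1: certificates are rare.} Fix the sketches and condition on $k\in X$. Suppose that $k$ lies in a certificate, so that $g\le\kappa$ by (C1). Take a minimal tree of pairs as in (C3) that spans $k$ and the owners, and root it at $k$. Every non-owner other than $k$ has an owner as a child. So the vertex set $W_0$ of this tree has size at most $3g$.

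By the tree bound, the expected number of choices for $W_0$ in $X$ is at most $N^{54g}$. For each there are at most $(3gN^3|\Lambda|)^g\le N^{4g}$ choices of seeds, and at most $N$ choices of $\theta$ and $j=|W|$.

Fix these choices. Footprints have value at least $1/2$, so $\|p'\|\ge\theta$. Hence $\lceil\|p'\|/\lambda\rceil\le2\|p'\|/\theta$ for $\lambda\ge\theta$. By \eqref{eq:key} and (C1), the users that satisfy (C2) have
\[
\sum\zeta_l\le144\nu|\Lambda|\,\|p'\|/\theta\le144|\Lambda|^2j/A .
\]
At least $j/2$ of them must lie in $X\setminus W_0$. This has probability at most
\[
(288\eu|\Lambda|^2/A)^{j/2}\le A^{-j/4}\le N^{-128g}.
\]
So $k$ lies in a certificate with probability at most $\sum_{g\ge1}N^{1-70g}\le N^{-2}$.

\emph{Step 2: seeds for an overload.} Fix $X$ and an overload $U\subseteq X$, with its $p$ and levels $\lambda_l$. We show that, with probability at least $1/2$ over the sketches, there is a certificate with $W\subseteq U$.

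Let $\mathcal E_l$ be the set of requests of $l$ with $\fr_f(p/\lambda_l)\le2v$. Its probability is at least $\tau_l:=u_{36/\lambda_l}\ge1/N$. Process the users of $U$ by nonincreasing level, keeping an envelope $\tilde p$ that starts at zero. In the turn of user $l$, consider the requests $f\in\mathcal E_l$ with $\fr_f(\tilde p/\lambda_l)>4v$. As long as they have probability above $\tau_l/2$, read further in the sketch of $l$ until one appears, and add it as a seed of level $\lambda_l$.

By Lemma~\ref{lem:seed} with $b=2v$, the seed levels sum to at most $384$ and $\|\tilde p\|\le36$. So there are at most $384\kappa$ seeds. With unlimited sketches, the expected number of entries read would be at most $768\kappa N$. Hence some sketch runs out with probability at most $1/4$.

By Markov's inequality and a union bound, the following fails with probability at most $2\kappa^4N^{-2}\le1/4$. For any distinct non-neighbors in $U$, every sketch entry $e$ of the first satisfies
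\begin{equation}\label{eq:far}
\bar o(e,e')\le N^{-4}\quad\text{and}\quad\E_f\,\bar o(e,f)\le N^{-4}.
\end{equation}
Here $e'$ is any sketch entry of the second, and $f$ is a fresh request of the second. Assume from now on that neither failure occurs.

\emph{Step 3: extracting a certificate.} Let $j(\theta)$ and $g(\theta)$ count the users of $U$ and the seeds with level at least $\theta$. Then
\[
\sum_{\theta\in\Lambda}\theta j(\theta)\ge\Gamma\kappa,\qquad\sum_{\theta\in\Lambda}\theta g(\theta)\le768 .
\]
Since $\Gamma>4\cdot768+37$, some $\theta$ has
\[
j(\theta)>4\kappa g(\theta)+37\kappa/(\theta|\Lambda|).
\]
Keep only the users and seeds of level at least $\theta$. Split these users into components under the neighbor pairs that include an owner. Let $p_W$ be the envelope of the seeds of component $W$.

A sum of nonnegative numbers is at most their maximum plus the sum of their pairwise minima. Owners in different components are not neighbors. So \eqref{eq:far} gives
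\[
\sum_W\|p_W\|\le36+(384\kappa)^2N^{-4}\le37 .
\]
Hence some component $W$ satisfies (C1) with $p'=p_W$. It satisfies (C3) by construction.

Let $l\in W$. When its turn ended, only seeds of level at least $\theta$ had been added. At that time a fresh request $f$ of $l$ had $\fr_f(\tilde p/\lambda_l)\le4v$ with probability at least $\tau_l/2$. If a seed $e$ prices RB $r$ at $\lambda_la_f(r)$ or more, then $a_f(r)\le2\kappa\min\{a_e(r),a_f(r)\}$. So deleting the seeds $e$ of the other components raises the free value by at most $2\kappa\sum_e\bar o(e,f)$.

The owners of those seeds are not neighbors of $l$. By \eqref{eq:far}, the increase has mean at most $768\kappa^2N^{-4}$, so it exceeds $v$ with probability at most $\tau_l/4$. Thus $q_l(p_W/\lambda_l)\ge\tau_l/4$. This gives (C2), because $\|p_W\|\le36$ and $u_m$ is nondecreasing. It also shows that $W$ has a seed, because $q_l(0)=0$.

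Finally, let $\xi_k(X)$ be twice the probability, over the sketches, that $k$ lies in a certificate. Steps 2 and 3 give the covering property, and Step 1 bounds the mean. If $X$ is deterministic, the probability in Step 1 is $0$ or $1$, hence $0$. Then there are no certificates, and so no overloads.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Take the largest power of four $\kappa$ with $2s_1\le s$, and compute the solution of Lemma~\ref{lem:solve}. For probabilities $\zeta\le\nu z$, the procedure $\textsc{Admit}(\zeta)$ is as follows.
\begin{enumerate}
\item Sample $X$, and list its overloads in time $n^{O(\kappa^2)}$.
\item Minimize $\sum_{k\in X}w_k\xi_k$ over $\xi\ge0$, subject to $\sum_{k\in U}\xi_k\ge1$ for each overload $U$. Reject the members of overloads that have $\xi_k\ge\kappa^{-2}$.
\item Evaluate each $\rho_k(X)$ to within $\delta/1000$. Reject $k$ if the result exceeds $\delta/200$.
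\end{enumerate}
Step 2 rejects a member of every overload. By Lemmas~\ref{lem:serve} and~\ref{lem:risk}, the scheduler fails a remaining user only if it is silent or its request is unlucky. This has probability at most $1.01\delta$, for every outcome of $X$.

By Lemma~\ref{lem:alter}, step 2 rejects expected utility at most $2\kappa^2N^{-2}\sum_kw_k\zeta_k$. By Lemma~\ref{lem:risk}, step 3 rejects each sampled user with probability at most $1/4$. So the expected remaining utility is at least $\frac12\sum_kw_k\zeta_k$. If $\zeta$ is integral, the same two lemmas show that nobody is rejected.

If $\nu\le1$, run $\textsc{Admit}(\nu z)$. In this case $A<2\delta^{-128/\kappa^2}$, so the expected utility is at least
\[
\tfrac\nu2\,\OPT\ \ge\ \tfrac\kappa4\,\delta^{128/\kappa^2}\,\OPT .
\]
If $\nu=2$, run $\textsc{Admit}$ twice and give each output its own $s_1$ slots. The first run has $\zeta_k=1$ for the users with $z_k\ge1/2$. The second has $\zeta_k=2z_k$ for the other users. In each run all remaining $\zeta_k$ are zero. The total expected utility is at least $\sum_kw_kz_k\ge\OPT$. Since $\kappa=\Theta(s)$, the theorem follows.
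\end{IEEEproof}

For fixed $\delta$, let $s^*(\delta)$ be the least $s$ with the following property: on all instances of Section~\ref{sec:model}, some randomized polynomial-time algorithm always returns an $(s,1.01\delta)$-admissible set, and its expected utility is at least $\OPT$.

\begin{corollary}[Square-root law]
If $\mathrm{NP}\ne\mathrm{RP}$, then as $\delta\to0$,
\[
s^*(\delta)=\Theta\Bigg(\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\Bigg).
\]
The same holds for the binary model with all $d_k=1$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th:main} gives ratio $1$ once $s\ge s_0$ and $s^2\ln(c_1s)\ge C_1\ln(1/\delta)$. Theorem~\ref{th:hard} applies when $s^2\ln(2s^2)\le c_0\ln(1/\delta)$. In its first case, an algorithm as above returns more than $m/2$ users with probability at least $1/(2K)$. In its second case it never does. This would give $\mathrm{NP}=\mathrm{RP}$.
\end{IEEEproof}

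With Proposition~\ref{pr:nec}(i) in place of Theorem~\ref{th:hard}, the same argument shows that correlated users need $\Omega(\log(1/\delta)/\log\log(1/\delta))$ slots.

\section{Conclusion}

When users are admitted before their fading is known, reliability is itself a source of computational hardness, even if every frame is easy to schedule. For independent users with explicitly listed distributions, and a one percent tolerance on the outage, we determined the order of the extra resources that remove this hardness. It depends on $\delta$ alone, and it is the same for one-block binary packets as for general additive rates.

Our constants are far too large for deployment, and admission takes time $n^{O(s^2)}$. We leave open whether the same law can be attained with small constants and in time polynomial in $n$ and $1/\delta$.

\end{document}
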